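# How Many Clients Close the Generalization Gap? A Tight Law for Every Hessian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated edge learning (FEEL) trains on a selected cohort of clients but is judged on test data. Du et al. measure the mismatch by a *generalization statement*: a constant $\phi$ such that, at every model, the training and test gradients differ by at most $\phi$ times the norm of the training gradient. We ask how many clients must be selected to achieve $\phi\le\varepsilon$. For least squares with $M$ parameters, we determine the worst-case answer up to absolute constants, for every test Hessian spectrum and every $\varepsilon\in(0,1]$. It is the number of pairs $(i,j)$ for which the $i$-th largest eigenvalue is at least $\varepsilon^2\min\{i,j\}$ times the $j$-th smallest. For eigenvalues $1/i$ and constant $\varepsilon$ this is $\Theta(M^{3/2})$, whereas earlier bounds give $O(M^2)$ and preserving the loss alone takes $O(M)$. We also determine the effect of pruning. The main tool is a row-selection theorem for approximate matrix multiplication that is optimal for every pair of spectra and improves the stable-rank bound of Cohen, Nelson and Woodruff.

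## I. Introduction

### A. Background

Energy and delay budgets allow an edge server to use only some of its clients, so the loss it trains on differs from the loss it is tested on. Du et al. [1] base their design of client selection and pruning on the inequality

$$\|\nabla\mathcal L(\omega)-\nabla\tilde{\mathcal L}(\omega)\|\le\phi\,\|\nabla\mathcal L(\omega)\|\qquad\text{for all }\omega, \tag{1}$$

where $\mathcal L$ is the training loss and $\tilde{\mathcal L}$ is the test loss. They call $\phi$ the generalization statement.

The error in (1) is relative, so it vanishes as training converges. If $\phi<1$, every small training step also lowers the test loss. This makes (1) a desirable property of a cohort, and raises the question of how large such a cohort must be.

### B. Related Works

Gradient coresets [2] and diverse client selection [3] approximate the full gradient with additive error. For least squares, Carathéodory's theorem gives an exact representation with $O(M^2)$ weighted terms [4]. The theorem of Batson, Spielman and Srivastava [5], extended to higher rank in [6], preserves the *loss* within a factor $1\pm\varepsilon$ using $O(M/\varepsilon^2)$ terms. Passing from the loss to (1) costs a factor of the condition number in this bound.

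The closest result is that of Cohen, Nelson and Woodruff [7]. They approximate a matrix product in operator norm using a number of rows governed by the stable ranks of the factors. A related dimension-free form of [5] appears in [8].

Another line of work sparsifies by partial coloring. Reis and Rothvoss [9] introduced this approach. Lau, Wang and Zhou [10], building on Pesenti and Vladu [11], gave a deterministic walk that also preserves prescribed linear equations; see also Friedland [12]. Matching leading components exactly and approximating the remainder is familiar from kernel quadrature [13].

Our sparsification lemma combines the walk of [9]–[11] with a weighted barrier of the kind used in [7]. The new ingredients are a cost that adds over many simultaneous approximations, a decomposition that uses both spectra in full, and matching lower bounds.

### C. Motivations and Contributions

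Inequality (1) is sensitive to an effect that the loss barely registers. Along a flat direction the test gradient is small. A slight error in the cohort's correlation between that direction and a steep one can therefore dominate the gradient. Some correlations must be reproduced almost exactly, and the problem is to find out how many. Our contributions are as follows.

- **Cohort size.** We determine the worst-case cohort size for every spectrum and accuracy (Theorem 1). Independent random data obey the same lower bound up to logarithms (Proposition 1).
- **Pruning.** We determine the cohort size for one pruning mask, and show that serving all masks takes $\Theta(M^2)$ clients for every spectrum (Theorem 2).
- **Optimal row selection.** We determine how many rows are needed to approximate a product of matrices with prescribed singular values (Theorem 3). The bound is never worse than that of [7], up to a constant, and can be polynomially smaller.

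Section II gives the model and Section III the generalization results. Section IV presents the selection method, Section V evaluates the bounds, and Section VI concludes. Proofs are in the appendices.

## II. System Model

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|a\|_0$ counts nonzero entries, and $c,C$ denote positive absolute constants.

### A. Training with a Weighted Cohort

There are $N$ clients, and the model is $\omega\in\mathbb R^M$. Client $n$ holds any number of samples and has loss and Hessian

$$\mathcal L_n(\omega)=\tfrac12\|X_n^{\rm T}\omega-y_n\|^2,\qquad H_n=X_nX_n^{\rm T}.$$

A *cohort* is a vector of aggregation weights $a\in\mathbb R_{\ge0}^N$, and its size is $\|a\|_0$. Put $\mathcal L_a=\sum_na_n\mathcal L_n$ and $H_a=\sum_na_nH_n$. With full local batches, the server runs

$$\omega^{(t+1)}=\omega^{(t)}-\eta\nabla\mathcal L_a(\omega^{(t)}).$$

We define $\phi(a)\in[0,\infty]$ as the least constant for which (1) holds with $\mathcal L=\mathcal L_a$. The information-theoretic expression for $\phi$ proposed in [1] is not used.

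### B. Model Pruning

A mask with pruning ratio $\lambda$ retains a set $\mathcal I$ of $M_\lambda=(1-\lambda)M$ coordinates. The other weights are set to zero, and only the gradient coordinates in $\mathcal I$ are uploaded. The result is a least-squares system in $M_\lambda$ variables, whose generalization statement we denote by $\phi_{\mathcal I}(a)$.

## III. Generalization Analysis

### A. Assumptions

**Assumption 1 (Coverage).** The test loss is $\tilde{\mathcal L}=\sum_n\pi_n\mathcal L_n$ for a probability vector $\pi$.

**Assumption 2 (Nondegeneracy).** The Hessian $H$ of $\tilde{\mathcal L}$ has eigenvalues $h_1\ge\dots\ge h_M>0$.

Let $\omega^*$ minimize $\tilde{\mathcal L}$, and put $b_n=\nabla\mathcal L_n(\omega^*)$. The $H_n$ and $b_n$ are otherwise arbitrary, so there is no limit on heterogeneity.

### B. Cohort Size

We first compute the generalization statement exactly.

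**Lemma 1.** For any quadratic test loss satisfying Assumption 2, $\phi(a)$ is finite if and only if $\sum_na_nb_n=0$ and $H_a\succ0$. In that case,

$$\phi(a)=\|I-HH_a^{-1}\|.$$

*Proof:* See Appendix A.

Thus (1) does not hold for arbitrary training and test data. It has to be arranged through the weights.

Let $K(h,\varepsilon)$ be the least $K$ such that every system with spectrum $h$ satisfying Assumptions 1 and 2 has a cohort of size at most $K$ with $\phi(a)\le\varepsilon$. Call a pair $(i,j)\in[M]^2$ *critical* if

$$\frac{h_i}{h_{M+1-j}}\ge\varepsilon^2\min\{i,j\}, \tag{2}$$

and let $P(h,\varepsilon)$ be the number of critical pairs. Decreasing $i$ or $j$ preserves (2), so the critical pairs form a Young diagram. For $\varepsilon\le1$ it contains the whole first row, and hence $M\le P\le M^2$.

**Theorem 1.** For every spectrum $h$ and every $\varepsilon\in(0,1]$,

$$c\,P(h,\varepsilon)\le K(h,\varepsilon)\le C\,P(h,\varepsilon).$$

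The cohort in the upper bound is found by a deterministic polynomial-time algorithm. Its weights sum to one, and it satisfies

$$\|\nabla\mathcal L_a(\omega)-\nabla\tilde{\mathcal L}(\omega)\|\le\tfrac\varepsilon2\|\nabla\tilde{\mathcal L}(\omega)\|\qquad\text{for all }\omega. \tag{3}$$

*Proof:* See Appendix D.

The endpoint $\varepsilon=1$ has a direct meaning. Call a cohort *descending* if $\langle\nabla\mathcal L_a(\omega),\nabla\tilde{\mathcal L}(\omega)\rangle>0$ for every $\omega\ne\omega^*$.

**Corollary 1.** In the worst case over systems with spectrum $h$, the smallest descending cohort has size $\Theta(P(h,1))$. For the cohort of Theorem 1 and $0<\eta\le2/(9h_1)$, the test loss never increases, and

$$\frac1{S+1}\sum_{t=0}^S\|\nabla\tilde{\mathcal L}(\omega^{(t)})\|^2\le\frac{4\big(\tilde{\mathcal L}(\omega^{(0)})-\tilde{\mathcal L}(\omega^*)\big)}{\eta(S+1)}.$$

*Proof:* See Appendix D.

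The lower bound in Theorem 1 uses specially designed clients. Random clients are almost as demanding.

**Proposition 1.** Let $H=\operatorname{diag}(h)$, $M\ge2$ and $\varepsilon\le1/2$. Give client $n$ one sample with feature $H^{1/2}\xi_n$ and any label, where the $\xi_n$ are independent and uniform on $\{\pm1\}^M$. Let the test loss be a quadratic with the population Hessian $H$. With probability at least $0.99$, every cohort with $\phi(a)\le\varepsilon$ has size at least

$$c\,P(h,\varepsilon)/\log^3(eMN).$$

*Proof:* See Appendix E.

**Remark 1.** Assumption 1 can be relaxed. Suppose some probability vector $\pi$ has $\phi(\pi)=\phi_0<\infty$. Applying Theorem 1 to $\mathcal L_\pi$, with the spectrum of $H_\pi$, and using the triangle inequality gives $\phi(a)\le\phi_0+\varepsilon(1+\phi_0)$.

**Remark 2.** The quadratic model cannot be replaced by smoothness and strong convexity, even for $M=1$. Let $\mathcal L_n'(\omega)=\omega g_n(\ln|\omega|)$, where $g_n$ is smooth, takes values in $[1,4]$, is constant near $\pm\infty$, and has $|g_n'|\le1/2$. Then $1/2\le\mathcal L_n''\le9/2$. Choose the $g_n$ so that every pattern in $\{1,4\}^N$ occurs at some point, and take $\pi$ uniform.

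For a cohort of size at most $N/2$, compare the point where exactly its members have $g_n=1$ with the point where exactly its members have $g_n=4$. The ratio $\tilde{\mathcal L}'/\mathcal L_a'$ changes by a factor of at least $4$. It cannot stay in $[1/2,3/2]$, so $\phi(a)>1/2$.

### C. Effect of Pruning

**Theorem 2.** Let $2\le M_\lambda\le M-1$ and $\varepsilon\in(0,1]$, and fix the spectrum $h$.

(a) In the worst case over systems and masks $\mathcal I$ of size $M_\lambda$, the smallest cohort with $\phi_{\mathcal I}(a)\le\varepsilon$ has size $\Theta(P_\lambda)$. Here $P_\lambda$ counts the critical pairs with $i,j\le M_\lambda$.

(b) In the worst case over systems, the smallest cohort with $\phi_{\mathcal I}(a)<\infty$ for all masks of size $M_\lambda$ has size $\Theta(M^2)$.

*Proof:* See Appendix F.

**Remark 3.** Pruning reduces the cohort size when the cohort is chosen for the mask. A cohort chosen independently of the mask can need quadratic size even when $H=I$. This gives a precise reason to couple selection with pruning, as [1] does.

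## IV. Client Selection

### A. Problem Formulation

The selection problem is

$$\text{(P1)}:\quad\min_{a\ge0}\|a\|_0\quad\text{s.t.}\quad\phi(a)\le\varepsilon.$$

Write $a_n=s_n\pi_n$, $U_n=\sqrt{\pi_n}X_n$ and $V_n=\sqrt{\pi_n}H^{-1}X_n$. Then

$$H_aH^{-1}-I=\Delta(s):=\sum_n(s_n-1)U_nV_n^{\rm T}. \tag{4}$$

By Lemma 1, it suffices to make $\Delta(s)$ small while preserving $M$ linear equations.

We treat this problem for arbitrary matrices $U_n$ and $V_n$ with $p$ and $q$ rows, where each pair has the same number of columns. Let $\alpha_1\ge\dots\ge\alpha_p$ and $\beta_1\ge\dots\ge\beta_q$ be the eigenvalues of $\sum U_nU_n^{\rm T}$ and $\sum V_nV_n^{\rm T}$. We may assume that they are positive. Define

$$\mathcal Y=\{(i,j):\alpha_i\beta_j\ge\varepsilon^2\min\{i,j\}\},$$

$$\Psi=|\mathcal Y|+\sum_j\min\Big\{1,\frac{\alpha_1\beta_j}{\varepsilon^2}\Big\}+\sum_i\min\Big\{1,\frac{\alpha_i\beta_1}{\varepsilon^2}\Big\}.$$

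### B. Proposed Solution

The first step approximates many sums with one set of weights, at a cost that adds over the sums.

**Lemma 2.** Let $B_{n,k}\succeq0$, with $k$ in a finite set, and put $A_k=\sum_nB_{n,k}$. Let $\zeta_n\in\mathbb R^J$, $\delta\in(0,1]$, and

$$W\ge\max\Big\{1,\ \sum_k(1+\|A_k\|)\operatorname{tr}A_k\Big\}.$$

One can find $s\ge0$ with $\|s\|_0\le C(J+W/\delta^2)$ such that

$$\sum_n(s_n-1)\zeta_n=0,\qquad\Big\|\sum_n(s_n-1)B_{n,k}\Big\|\le\delta\quad\text{for all }k.$$

*Proof:* See Appendix B.

We apply this lemma with the entries in $\mathcal Y$ held exact and the other entries grouped by scale.

**Theorem 3.**

(a) Let $\varepsilon^2\le\alpha_1\beta_1$ and $\zeta_n\in\mathbb R^J$. One can find $s\ge0$ with

$$\|s\|_0\le C(\Psi+J),\qquad\sum_n(s_n-1)\zeta_n=0,\qquad\|\Delta(s)\|\le\varepsilon/2.$$

(b) For any spectra with $8\varepsilon^2\le\alpha_1\beta_1$, there are vectors $U_n,V_n$ with these spectra such that every real $s$ with $\|\Delta(s)\|\le\varepsilon$ has $\|s\|_0\ge\Psi/84$.

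*Proof:* See Appendix C.

**Remark 4.** In this notation, the row-selection bound of [7] is $O(\Psi_0)$, where

$$\Psi_0=\Big(\alpha_1\sum_j\beta_j+\beta_1\sum_i\alpha_i\Big)\Big/\varepsilon^2.$$

Column $j$ has at most $\alpha_1\beta_j/\varepsilon^2$ cells of $\mathcal Y$ with $i\le j$, and the symmetric statement holds for rows. Hence $\Psi\le2\Psi_0$.

The gain can be large. If $\alpha_i=\beta_i=i^{-\gamma}$ with $\gamma>1$, the cells with $i\le j$ satisfy $j\le\varepsilon^{-2/\gamma}i^{-1-1/\gamma}$, and $\Psi=O_\gamma(\varepsilon^{-2/\gamma})$. In any dimension, $K$ rows then give error $O_\gamma(K^{-\gamma/2})$ in place of $O_\gamma(K^{-1/2})$.

**Algorithm 1: Cohort selection**

1. Diagonalize $H$ and form $U_n,V_n$ as in (4).
2. Impose $\sum_n(s_n-1)\pi_nb_n=0$ and $\sum_n(s_n-1)\pi_n=0$.
3. In the eigenbases, impose $\Delta(s)_{ij}=0$ for every critical pair.
4. Group the remaining entries as in Appendix C.
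5. Run the walk of Appendix B and output $a_n=s_n\pi_n$.

The algorithm uses polynomially many exact arithmetic operations and eigendecompositions.

## V. Examples

Table I compares Theorem 1 with the bound $\Psi_0$ obtained from [7], which does not even enforce $\sum a_nb_n=0$. Every entry is to be capped at the Carathéodory bound $M^2$.

**Table I. Cohort size up to constants**

| Spectrum | Stable-rank bound | Tight size |
|---|---|---|
| Flat | $M/\varepsilon^2$ | $M/\varepsilon^2$ |
| $r\le M/2$ eigenvalues equal to $\kappa\ge1$, the rest $1$ | $\kappa M/\varepsilon^2$ | $M/\varepsilon^2+M\min\{r,\kappa/\varepsilon^2\}$ |
| $h_i=i^{-\gamma}$, fixed $\gamma>0$ | $M^{1+\gamma}/\varepsilon^2$ | $M^{2-1/(1+\gamma)}\varepsilon^{-2/(1+\gamma)}$ |

In the second row, a critical pair has either $\min\{i,j\}\le\varepsilon^{-2}$, or $i\le r$ and $\min\{i,j\}\le\kappa/\varepsilon^2$. Conversely, all pairs with $j\le M/2$ and $i\le\max\{\varepsilon^{-2},\min\{r,\kappa/\varepsilon^2\}\}$ are critical. A bounded number of outliers therefore costs only $O(M)$ extra clients, however large they are.

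In the third row, put $i_0=(M^\gamma/\varepsilon^2)^{1/(1+\gamma)}$. Every critical pair has $\min\{i,j\}\le i_0$, and every pair with $i\le i_0/2$ and $j\le M/2$ is critical.

For $h_i=1/i$ and constant $\varepsilon$, the unpruned model needs $\Theta(M^{3/2})$ clients in the worst case. One mask needs $\Theta(M_\lambda\min\{M_\lambda,\sqrt M\})$, and all masks together need $\Theta(M^2)$.

## VI. Conclusions

For least squares, the number of clients needed to make the generalization statement small is the area of a Young diagram determined by the test Hessian. The same principle gives the optimal number of rows for approximating a matrix product with prescribed spectra.

These results concern cohort size. The algorithm uses real weights and the statistics $H_n,b_n$, and we have not counted the cost of collecting them. The lower bounds concern the pointwise guarantee (1), since preserving only the loss is cheaper. The constants have not been optimized.

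## Appendix A: Proof of Lemma 1

We have $\nabla\mathcal L_a(\omega)=H_a(\omega-\omega^*)+\sum_na_nb_n$ and $\nabla\tilde{\mathcal L}(\omega)=H(\omega-\omega^*)$.

The nonnegative quadratic $\mathcal L_a$ has a minimizer. If $\phi(a)<\infty$, then (1) forces every such minimizer to equal $\omega^*$. Hence $\sum a_nb_n=0$ and $H_a\succ0$.

Conversely, under these conditions $g=H_a(\omega-\omega^*)$ ranges over $\mathbb R^M$, and (1) reads $\|(I-HH_a^{-1})g\|\le\phi\|g\|$. ∎

## Appendix B: Proof of Lemma 2

Fix $\nu_k=1+\|A_k\|$ and $m_*=\max\{8(J+3),\,480^2W/\delta^2\}$. To the $J$ equations add

$$\sum_n(s_n-1)\sum_k\nu_k\operatorname{tr}B_{n,k}=0.$$

Starting from $s=\mathbf 1$, we perform rounds as long as the support size $m$ exceeds $m_*$.

**One round.** Absorb the current weights into the matrices and equations, and drop terms of weight zero. Let $A_k$ now denote the current sums, and assume $\|A_k\|\le\nu_k$. The added equation gives $\sum_k\nu_k\operatorname{tr}A_k\le W$.

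We construct $y\in[-1,1]^m$ that solves the $J+1$ homogeneous equations, has at least $m/2$ coordinates in $\{\pm1\}$, and satisfies

$$\Big\|\sum_ny_nB_{n,k}\Big\|\le64\sqrt{W/m}\quad\text{for all }k. \tag{5}$$

Put $X_{k,\pm}(y)=\pm\sum_ny_nB_{n,k}$ and

$$\Phi(u,y)=\sum_{k,\pm}\nu_k\operatorname{tr}\big(A_k(uI-X_{k,\pm}(y))^{-1}\big).$$

Start at $y=0$ and $u=32\sqrt{W/m}$. We maintain $uI\succ X_{k,\pm}(y)$ and

$$\Phi(u,y)\le\Phi_0:=\sqrt{Wm}/16\le m/16.$$

Both conditions hold initially.

**One step.** Suppose more than $m/2$ coordinates have $|y_n|<1$, and call these coordinates free. Set $u'=u+256\Phi_0/m^4$. Inside sums over $(k,\pm)$, write $R=(u'I-X_{k,\pm}(y))^{-1}$. Put $Q=\sum_{k,\pm}\nu_k\operatorname{tr}(A_kR^2)$. Convexity in $u$ gives

$$\Phi(u',y)\le\Phi(u,y)-256\,Q\Phi_0/m^4. \tag{6}$$

Define the nonnegative numbers

$$f_n=\sum_{k,\pm}\operatorname{tr}(RA_kRB_{n,k}),\qquad g_n=\sum_{k,\pm}\nu_k\operatorname{tr}(RB_{n,k}).$$

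Since $A_k\preceq\nu_kI$, we have $\sum f_n\le Q$. Also $\sum g_n=\Phi(u',y)\le\Phi_0$. By Markov's inequality, the set $\mathcal G$ of free coordinates with $f_n\le8Q/m$ and $g_n\le8\Phi_0/m$ has more than $m/4$ elements.

For $z$ supported on $\mathcal G$, write $Z=X_{k,\pm}(z)$ and consider the positive semidefinite quadratic form

$$\chi(z)=\sum_{k,\pm}\nu_k\operatorname{tr}(A_kRZRZR).$$

For $B\succeq0$ we have $BRB\preceq\operatorname{tr}(RB)B$. The $n$-th diagonal entry of $\chi$ is therefore at most $f_ng_n\le64Q\Phi_0/m^2$.

Require $z$ to satisfy the $J+1$ homogeneous equations, together with

$$z\perp y,\qquad\sum_{k,\pm}\nu_k\operatorname{tr}(A_kRZR)=0.$$

These $J+3$ conditions leave a subspace of dimension at least $|\mathcal G|/2$. The trace of $\chi$ on this subspace is at most its trace on $\mathbb R^{\mathcal G}$. So the subspace contains a unit vector $z$ with $\chi(z)\le128Q\Phi_0/m^2$.

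Let $t$ be the largest number in $(0,1/m]$ with $y+tz\in[-1,1]^m$. Since $-A_k\preceq Z\preceq A_k$ and $\nu_k\ge1$,

$$\|tR^{1/2}ZR^{1/2}\|\le t\operatorname{tr}(A_kR)\le\Phi_0/m\le1/16.$$

Thus $u'I\succ X_{k,\pm}(y+tz)$. For symmetric $E$ with $\|E\|\le1/2$, we have $(I-E)^{-1}\preceq I+E+2E^2$. Combining this with (6),

$$\Phi(u',y+tz)\le\Phi(u',y)+2t^2\chi(z)\le\Phi(u,y).$$

We move to $(u',y+tz)$.

**Counting steps.** A step with $t=1/m$ raises $\|y\|^2$ by $m^{-2}$, and any shorter step freezes a coordinate. There are therefore at most $m^3+m\le2m^3$ steps. In total $u$ rises by at most $512\Phi_0/m=32\sqrt{W/m}$, which proves (5).

**Iterating rounds.** Replacing $y$ by $-y$ if necessary, at least $m/4$ coordinates equal $-1$. Multiply each current weight by $1+y_n$. This preserves all equations and leaves at most $3m/4$ nonzero weights.

Every round starts with $m>m_*$, so the accumulated error after any number of rounds is at most

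$$\frac{64\sqrt{W/m_*}}{1-\sqrt3/2}\le\delta\le1.$$

This also justifies $\|A_k\|\le\nu_k$ by induction. At termination $\|s\|_0\le m_*$. ∎

## Appendix C: Proof of Theorem 3

Rescale so that $\varepsilon=1$. Rotate so that $\sum U_nU_n^{\rm T}=\operatorname{diag}(\alpha)$ and $\sum V_nV_n^{\rm T}=\operatorname{diag}(\beta)$, and extend both spectra by zeros. Put

$$c_j=\#\{i\ge1:\alpha_i\beta_j\ge i\}.$$

The indices counted are $1,\dots,c_j$. The set $\mathcal Y$ is the union of the cells $(i,j)$ with $i\le c_j$ and the cells defined in the same way with rows and columns exchanged.

### 1) Upper bound

**Rectangular families.** Consider matrices $(U'_n,V'_n)$ with $F=\sum U_n'U_n'^{\rm T}$ and $G=\sum V_n'V_n'^{\rm T}$. Suppose $\|F\|\le\sigma$, $\|G\|\le\tau$ and $\sigma\tau\ge1$.

Stack $(\tau/\sigma)^{1/4}U'_n$ above $(\sigma/\tau)^{1/4}V'_n$ to form $Z_n$, and set $B_n=Z_nZ_n^{\rm T}$. Its off-diagonal block is $U'_nV_n'^{\rm T}$. The sum $A=\sum B_n$ has norm at most $2\sqrt{\sigma\tau}$, so

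$$(1+\|A\|)\operatorname{tr}A\le3(\sigma\operatorname{tr}G+\tau\operatorname{tr}F).$$

Call $\sigma\operatorname{tr}G+\tau\operatorname{tr}F$ the *cost* of the family. By Lemma 2, any collection of families with total cost $O(\Psi)$ can be approximated simultaneously to error $\delta=1/5$. This uses $O(\Psi+J)$ terms, even with $O(\Psi)$ additional exact equations.

**Exact entries.** Impose $\Delta_{ij}=0$ on $\mathcal Y$. Let $d=\max\{i:\alpha_i\beta_i\ge i\}\ge1$. Then $[d]^2\subseteq\mathcal Y$, so $d^2\le\Psi$. Split the rows and columns of $\Delta$ after index $d$, and write the four blocks as $\Delta^{11},\Delta^{12},\Delta^{21},\Delta^{22}$. We have $\Delta^{11}=0$.

Put $w_j=2c_j$ if $c_j\ge1$, and $w_j=\alpha_1\beta_j<1$ otherwise. By the definitions,

$$\alpha_{c_j+1}\beta_j\le w_j,\qquad\sum_jw_j\le2\Psi. \tag{7}$$

For $j>d$ we have $\alpha_{d+1}\beta_j<d+1$. Hence $c_j\le d$ and $w_j\le2d$.

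**The block $\Delta^{22}$.** By continuity, choose $\sigma\in[\alpha_{d+1},\alpha_d]$ and $\tau\in[\beta_{d+1},\beta_d]$ with $d\le\sigma\tau\le d+1$. We claim that $\sigma\beta_j\le w_j$ for $j>d$.

If $c_j<d$, this follows from $\sigma\le\alpha_{c_j+1}$ and (7). If $c_j=d$, it follows from $\sigma\beta_j\le\sigma\tau\le2d$. Thus $\sigma\sum_{j>d}\beta_j\le2\Psi$, and symmetrically $\tau\sum_{i>d}\alpha_i\le2\Psi$. This block is one family of cost at most $4\Psi$.

**The block $\Delta^{12}$.** Columns with $c_j=d$ vanish. For integers $k$, define

$$\mathcal C_k=\{j>d:\ c_j<d,\ 4^{k-1}<\alpha_{c_j+1}\le4^k\},\qquad\mathcal R_k=\{i\le d:\alpha_i\le4^k\}.$$

Only nonempty $\mathcal C_k$ are used. If $j\in\mathcal C_k$ and $i\in[d]\setminus\mathcal R_k$, then $i\le c_j$, so $\Delta_{ij}=0$.

Family $k$ consists of the rows $\mathcal R_k$ of $U_n$, with row $i$ multiplied by $(4^k/\alpha_i)^{1/4}$, and the rows $\mathcal C_k$ of $V_n$. Its matrix $F$ is diagonal with entries $2^k\sqrt{\alpha_i}\le4^k$. For $j\in\mathcal C_k$, (7) gives $4^k\beta_j\le4w_j\le8d$. We may therefore take $\sigma_k=4^k$ and $\tau_k=8d\,4^{-k}$.

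For each $i$, a geometric series gives

$$\sum_{k:\,i\in\mathcal R_k}2^{-k}\sqrt{\alpha_i}\le2. \tag{8}$$

The total cost of these families is thus

$$\sum_k\Big(4^k\sum_{j\in\mathcal C_k}\beta_j+8d\sum_{i\in\mathcal R_k}2^{-k}\sqrt{\alpha_i}\Big)\le8\Psi+16d^2\le24\Psi.$$

Let $E_k$ be the error matrix of family $k$. The columns $\mathcal C_k$ of $\Delta^{12}$ equal $\Gamma_kE_k$, where $\Gamma_k$ multiplies coordinate $i$ by $(\alpha_i/4^k)^{1/4}$ and embeds $\mathbb R^{\mathcal R_k}$ in $\mathbb R^d$. The column sets are disjoint, so by (8),

$$\Delta^{12}(\Delta^{12})^{\rm T}=\sum_k\Gamma_kE_kE_k^{\rm T}\Gamma_k^{\rm T}\preceq\delta^2\sum_k\Gamma_k\Gamma_k^{\rm T}\preceq2\delta^2I.$$

Treat $\Delta^{21}$ symmetrically. All families together cost at most $52\Psi$, and

$$\|\Delta\|\le\max\{\|\Delta^{12}\|,\|\Delta^{21}\|\}+\|\Delta^{22}\|\le(1+\sqrt2)/5<1/2.$$

### 2) Lower bound

It suffices to construct vectors with $\sum U_nU_n^{\rm T}\preceq\operatorname{diag}(\alpha)$ and $\sum V_nV_n^{\rm T}\preceq\operatorname{diag}(\beta)$. Adding terms with one factor zero then gives equality without changing $\Delta$. Let $K$ be the largest support size forced by the two instances below and their transposes.

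**First instance.** Put $c'_j=\#\{i:\alpha_i\beta_j\ge2i\}$, so that $c_j'\ge\lfloor c_j/2\rfloor$. Take the cells $(i,j)$ with $c'_j/2<i\le c'_j$. Let $m_i$ and $m'_j$ be the numbers of these cells in row $i$ and column $j$. Each cell has $m'_j=\lceil c'_j/2\rceil\le i$, and hence $\alpha_i\beta_j\ge2m'_j$.

Give cell $(i,j)$ the vectors $\sqrt{\alpha_i/m_i}\,e_i$ and $\sqrt{\beta_j/m'_j}\,e_j$. If its weight is zero, then $\Delta_{ij}^2\ge2/m_i$. Each row of $\Delta$ has norm at most one, so at least half the cells in each row are retained. Thus $K\ge\frac14\sum_jc'_j$.

**Second instance.** Rescale the two factors inversely so that $\alpha_1=1$ and $\beta_1\ge8$. For $j\ge2$, put

$$\gamma_j=\min\{1,\beta_j\},\qquad\Gamma=\sum_{j\ge2}\gamma_j,\qquad\theta_j=\gamma_j/\Gamma,$$

and take

$$U_j=\sqrt{\theta_j}\,e_1,\qquad V_j=\big(\sqrt{\beta_1\theta_j}\,e_1+\sqrt{\gamma_j}\,e_j\big)/\sqrt2.$$

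The required matrix inequalities follow from $(x+y)(x+y)^{\rm T}\preceq2xx^{\rm T}+2yy^{\rm T}$.

The first row of $\Delta$ has first entry $\sqrt{\beta_1/2}\,(\sum s_j\theta_j-1)$ and other entries $(s_j-1)\theta_j\sqrt{\Gamma/2}$. Hence

$$\sum s_j\theta_j\ge1/2,\qquad\sum(s_j-1)^2\theta_j^2\le2/\Gamma.$$

Since $\theta_j\le1/\Gamma$, Cauchy–Schwarz on the support of $s$ gives

$$\tfrac12\le\|s\|_0/\Gamma+\sqrt{2\|s\|_0/\Gamma}.$$

So $\|s\|_0\ge\max\{1,\Gamma/16\}$, and $K\ge\frac1{17}\sum_j\min\{1,\alpha_1\beta_j\}$. If $q=1$, the same bound follows from a single term with $\|UV^{\rm T}\|=\sqrt{\alpha_1\beta_1}>1$.

Finally, $c_j\le2c'_j+\min\{1,\alpha_1\beta_j\}$. Therefore

$$\sum_j\big(c_j+\min\{1,\alpha_1\beta_j\}\big)\le8K+34K=42K.$$

Adding the transposed bound gives $\Psi\le84K$. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

### 1) Upper bound

In (4) we have $\sum U_nU_n^{\rm T}=H$ and $\sum V_nV_n^{\rm T}=H^{-1}$. Thus $\alpha_i=h_i$, $\beta_j=1/h_{M+1-j}$ and $\Psi=P+2M\le3P$.

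Apply Theorem 3(a) with $\zeta_n=\pi_n(b_n,1)$. The resulting cohort has size $O(P)$, total weight one, and $\sum a_nb_n=0$. The matrix $T=H_aH^{-1}$ satisfies $\|T-I\|\le\varepsilon/2$, which gives (3). By Lemma 1,

$$\phi(a)=\|I-T^{-1}\|\le\frac{\varepsilon/2}{1-\varepsilon/2}\le\varepsilon.$$

### 2) Lower bound

In hard instances we specify losses $\ell_n$ with $\tilde{\mathcal L}=\sum\ell_n$ and weights $s_n$. This corresponds to $\pi_n=1/N$, $\mathcal L_n=N\ell_n$ and $s_n=Na_n$. We take $H=\operatorname{diag}(h)$ and $D=H^{1/2}$.

The $M$ clients with losses $h_i\omega_i^2/2$ are all needed for $H_a\succ0$. Hence $K(h,\varepsilon)\ge M$.

**A bipartite graph.** Put $c_k=\#\{i\in[M]:h_i\ge\varepsilon^2ih_k\}$. Either $\sum c_k\ge P/2$, or the same inequality holds for the spectrum of $H^{-1}$. Assume the first case for now.

Put $c'_k=\#\{i\in[M]:h_i\ge160\varepsilon^2ih_k\}$, so that $c_k'\ge\lfloor c_k/160\rfloor$. Consider the ordered pairs $(i,k)$ with $c'_k/2<i\le c'_k$ and $i\ne k$. By averaging over partitions $[M]=\mathcal A\cup\mathcal B$, some partition places at least a quarter of them in $\mathcal A\times\mathcal B$. These pairs form a bipartite graph with edge set $\mathcal E$, where

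$$|\mathcal E|\ge\tfrac14\big(P/640-3M/2\big). \tag{9}$$

Let $d_v$ be the degree of vertex $v$. Every edge $(i,k)$ has $d_k\le\lceil c'_k/2\rceil\le i$, so

$$h_i/h_k\ge160\,\varepsilon^2d_k. \tag{10}$$

In the other case, the same construction for $H^{-1}$ gives (9), and gives (10) with $h_k/h_i$ on the left.

**The clients.** For an edge $e=(i,k)$, put

$$x_e=e_i/\sqrt{d_i}+e_k/\sqrt{d_k},\qquad\ell_e(\omega)=\tfrac18(x_e^{\rm T}D\omega+1)^2.$$

Since $\sum x_ex_e^{\rm T}\preceq2I$, the matrix $G_0=I-\frac14\sum x_ex_e^{\rm T}$ is positive definite. Add one more client with

$$\ell_0(\omega)=\tfrac12\Big\|G_0^{1/2}D\omega-\tfrac14G_0^{-1/2}\sum_ex_e\Big\|^2.$$

The sum of all losses has Hessian $H$ and minimizer $0$.

Suppose $\phi(a)\le\varepsilon$, and put $t=s_0$. Lemma 1 gives $\sum s_ex_e=t\sum x_e$, that is, $\sum_{e\ni v}s_e=td_v$ for every $v$. If $t=0$, all weights vanish, so $t>0$. Moreover,

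$$T=H_aH^{-1}=D\Big(tI+\tfrac14\sum_e(s_e-t)x_ex_e^{\rm T}\Big)D^{-1}.$$

Every diagonal entry of $T$ equals $t$. Its off-diagonal entries vanish except on edges, where

$$T_{ik}=\sqrt{\frac{h_i}{h_k}}\,\frac{s_e-t}{4\sqrt{d_id_k}},\qquad T_{ki}=\sqrt{\frac{h_k}{h_i}}\,\frac{s_e-t}{4\sqrt{d_id_k}}.$$

**Row and column norms.** We claim that the off-diagonal part $r$ of any row or column of $T$ satisfies

$$\|r\|^2\le5\varepsilon^2t^2. \tag{11}$$

From $\|I-T^{-1}\|\le\varepsilon$ we obtain $\|(T-I)y\|\le\varepsilon\|Ty\|$ for all $y$, and likewise for $T^{\rm T}$. Taking $y$ to be a coordinate vector gives $(1-\varepsilon^2)\|r\|^2\le\varepsilon^2t^2$. This proves (11) when $\varepsilon^2\le4/5$.

For larger $\varepsilon$, the inequality $\|(T-I)y\|\le\|Ty\|$ shows that $(T+T^{\rm T})/2\succeq0$. The graph is bipartite, so the principal submatrix of $(T+T^{\rm T})/2$ on a vertex and its neighbors has the form

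$$\begin{pmatrix}t&\rho^{\rm T}\\ \rho&tI\end{pmatrix}.$$

Thus $\|\rho\|\le t$. Since $T_{ik}$ and $T_{ki}$ have the same sign, $\|r\|\le2\|\rho\|\le2t$. This proves (11) when $\varepsilon^2>4/5$.

**Counting clients.** By (10), an omitted edge at $i\in\mathcal A$ contributes at least $10\varepsilon^2t^2/d_i$ to the squared norm of row $i$. In the other case it contributes this amount to column $i$. By (11), at most half the edges at $i$ are omitted. Hence

$$K(h,\varepsilon)\ge|\mathcal E|/2\ge P/5120-3M/16.$$

Together with $K(h,\varepsilon)\ge M$, this gives $K(h,\varepsilon)\ge P/6080$. ∎

### 3) Proof of Corollary 1

By (3) with $\varepsilon=1$, there is a descending cohort of size $O(P(h,1))$.

Conversely, let $a$ be descending, and put $b_a=\sum a_nb_n$. Then $\langle H_ax+b_a,Hx\rangle>0$ for all $x\ne0$. Letting $x\to0$ along rays gives $b_a=0$, and compactness gives $\langle H_ax,Hx\rangle\ge\mu\|x\|^2$ for some $\mu>0$. For sufficiently large $t$, it follows that $\|tH_ax-Hx\|\le\|tH_ax\|$ for all $x$. So $\phi(ta)\le1$, and the lower bound of Theorem 1 applies.

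For the convergence bound, put $g=\nabla\tilde{\mathcal L}(\omega^{(t)})$. By (3), $\langle\nabla\mathcal L_a,g\rangle\ge\|g\|^2/2$ and $\|\nabla\mathcal L_a\|\le3\|g\|/2$. One round therefore lowers the test loss by at least

$$\eta\big(\tfrac12-\tfrac98h_1\eta\big)\|g\|^2\ge\tfrac\eta4\|g\|^2.$$

Summing over rounds completes the proof. ∎

## Appendix E: Proof of Proposition 1

We use the following result [14, Theorem 3.3 and Eq. (3.9)]. Let $Z_1,\dots,Z_N$ be independent centered vectors of norm $\sqrt{n_0}$ in $\mathbb R^{n_0}$, whose marginals in unit directions have $\psi_1$-norm at most $\psi$. Let $1\le k\le\min\{N,n_0\}$, $\tau\ge1$ and $\Lambda=\log(eN\sqrt{n_0}/k^{3/2})$. With probability at least $1-C\exp(-c\tau\sqrt k\Lambda)$, all $k$-sparse $a$ satisfy

$$\Big|\frac1{n_0}\Big\|\sum a_nZ_n\Big\|^2-\|a\|^2\Big|\le C\psi^2\tau^2\sqrt{k/n_0}\,\Lambda\,\|a\|^2. \tag{12}$$

If the largest rectangle in the diagram has area $A$, then row $i$ has length at most $A/i$. So some critical pair $(i,j)$ has $ij\ge P/(1+\ln M)$. The pair $(r_1,r_2)=(\lceil i/3\rceil,\lceil j/3\rceil)$ is also critical, has $r_1,r_2\le M/2$, and satisfies

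$$n_0:=r_1r_2\ge\frac{P}{9(1+\ln M)}.$$

Let $Z_n$ be the outer product of the first $r_1$ and the last $r_2$ coordinates of $\xi_n$, viewed as a vector. These vectors are independent and centered, with norm $\sqrt{n_0}$. The Hanson–Wright inequality [15] bounds their $\psi_1$-norms by an absolute constant.

Take $\tau$ to be a large constant and $k=\min\{N,\lfloor cn_0/\log^2(eMN)\rfloor\}$, with $c$ small. If $k=0$, the proposition is trivial. Otherwise, with probability at least $0.99$, (12) gives $\|\sum a_nZ_n\|^2\ge n_0\|a\|^2/2$ for all $k$-sparse $a$.

Suppose $\phi(a)\le\varepsilon\le1/2$. Put $G=\sum a_n\xi_n\xi_n^{\rm T}$ and $T=H^{1/2}GH^{-1/2}$. Lemma 1 gives $\|I-T^{-1}\|\le\varepsilon$. Hence $\|T-I\|\le2\varepsilon$ and all eigenvalues of $G$ are at least $2/3$. In particular, $\sum a_n=\operatorname{tr}G/M\ge2/3$.

By (2), the upper-right $r_1\times r_2$ block of $G$ has operator norm at most $2/\sqrt{\min\{r_1,r_2\}}$. Its Frobenius norm, which equals $\|\sum a_nZ_n\|$, is therefore at most $2$.

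If $\|a\|_0\le k$, then

$$4\ge\frac{n_0}2\|a\|^2\ge\frac{2n_0}{9\|a\|_0},$$

so $\|a\|_0\ge n_0/18$. If $\|a\|_0>k$, then $k<N$ and $\|a\|_0>cn_0/\log^2(eMN)$. Both cases give the stated bound. ∎

## Appendix F: Proof of Theorem 2

**Part (a).** The pruned Hessian is a principal submatrix of $H$. By Cauchy interlacing, its $i$-th largest eigenvalue is at most $h_i$, and its $j$-th smallest is at least $h_{M+1-j}$. It therefore has at most $P_\lambda$ critical pairs, and Theorem 1 gives the upper bound.

For the lower bound, take $H$ diagonal. Retain the coordinates of its $\lceil M_\lambda/2\rceil$ largest and $\lfloor M_\lambda/2\rfloor$ smallest eigenvalues. The map $(i,j)\mapsto(\lceil i/3\rceil,\lceil j/3\rceil)$ sends the pairs counted by $P_\lambda$ to critical pairs of the pruned Hessian, and is at most nine-to-one.

Place the hard system of Theorem 1 on these coordinates, and add one client with loss $\frac12\sum_{i\notin\mathcal I}h_i\omega_i^2$. This client vanishes after pruning, so $\Omega(P_\lambda)$ clients are needed.

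**Part (b).** By the conic Carathéodory theorem, at most $M(M+3)/2$ clients suffice to obtain $H_a=H$ and $\sum a_nb_n=0$. This cohort has $\phi_{\mathcal I}(a)=0$ for every mask.

For the lower bound, take $H=\operatorname{diag}(h)$ and $\mu=h_M/(2M)$. For each $i<k$, create a client with

$$\ell_{ik}(\omega)=\tfrac\mu2\big((e_i+e_k)^{\rm T}(\omega-\mathbf 1)\big)^2.$$

Their Hessians sum to at most $\mu(2M-2)I\prec H$. We can thus add a least-squares client, with weight denoted $s_0$, that brings the total loss to $\frac12(\omega-\mathbf 1)^{\rm T}H(\omega-\mathbf 1)$. For $i\ne k$ we then have $(H_a)_{ik}=\mu(s_{ik}-s_0)$.

The pruned test loss is minimized at the indicator vector of $\mathcal I$. If $\phi_{\mathcal I}(a)<\infty$, Lemma 1 forces the pruned cohort gradient to vanish there, so

$$\sum_{k\notin\mathcal I}(H_a)_{ik}=0\qquad\text{for all }i\in\mathcal I.$$

Fix $i$. As the mask varies, its complement ranges over all subsets of $[M]\setminus\{i\}$ of size $M-M_\lambda$, which lies between $1$ and $M-2$. Exchanging one element shows that all $(H_a)_{ik}$ with $k\ne i$ are equal, and hence zero.

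Thus every $s_{ik}$ equals $s_0$. The cohort is nonzero, so it contains all $\binom M2+1$ clients. ∎
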